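# Links versus States in System Response-Type Realizations of Generic Systems

Claude

*Autonomous unpublished manuscript*

**Abstract.** A System Response-Type Realization (SRTR) implements a strictly proper linear system of order $n$ on $p<n$ nodes, each of which computes one output. We determine how many outputs a node must read when it has at most $d+1\ge n/p$ states and unrestricted access to the inputs. For a generic system with $p$ dividing $n$, the answer is
$$\frac{p^2}{n}+\frac{(n-p)^2}{nd},$$
up to an additive error smaller than three. The lower bound holds for every SRTR pair, stable or not, even on average over the nodes. The upper bound is attained by stable pairs, in both continuous and discrete time. Under the corresponding divisibility condition, we extend the formula, for the worst node, to pairs whose McMillan degree exceeds that of an SRTR. Finally, for a generic ring-symmetric system, every SRTR pair which shares the symmetry needs all links, whereas the upper bound is attained once the symmetry is dropped.

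**Key words.** Distributed controllers, sparse representations, McMillan degree, generic properties, lower bounds.

**MSC codes.** 93A14, 93B20, 93B27, 93C05

## 1. Introduction

A controller that is spread over a network consumes links between its nodes and memory inside them. The same transfer function matrix (TFM) has many distributed implementations, and these use the two resources in different proportions. This paper studies which proportions are possible.

### 1.1. Context

Sabău, Sperilă, Oară and Jadbabaie [1] implement a system $\mathbf G$ of order $n$, with $p$ outputs, through
$$\lambda\mathbf Y(\lambda)=\mathbf W(\lambda)\mathbf Y(\lambda)+\mathbf V(\lambda)\mathbf U(\lambda).\tag{1.1}$$
They call $(\mathbf W,\mathbf V)$ an SRTR pair when $[\mathbf W\ \ \mathbf V]$ is proper and has McMillan degree at most $n-p$. The notion descends from dynamical structure functions [2] and from the factorizations in [3, 4]. It is shown in [1] that the SRTR pairs of a minimal system are coprime and are parametrized by one gain $K\in\mathbb R^{(n-p)\times p}$. Stable pairs can be implemented row by row without losing closed-loop stability. Section 4.5 of [1] gives sufficient conditions on $K$, some of them bilinear, for the pair to have a prescribed sparsity pattern and prescribed row orders.

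Related work treats the existence of structured state-space realizations [5, 6] and the least number of hidden states of a given dynamical structure function [7]. More recently, Du and Li [8, 9] reduced minimal state-space realization on a given pattern to polynomial equations. They also showed that a pattern realizes either almost all systems or almost none, and gave a test to separate the two cases.

### 1.2. Motivation

These methods examine one pattern at a time. They do not say how much sparsity the gain $K$ can produce, or how this amount depends upon the row orders. The example in [1] has six identical nodes, rows of order one and two nonzero entries in each row of $\mathbf W$, but its controller was first given a sparse structure by the method of [10]. It is therefore natural to ask what the best choice of $K$ achieves without such preparation, and what would be gained by relaxing the degree bound $n-p$.

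### 1.3. Contribution

We answer both questions for generic systems, counting the nonzero entries of $\mathbf W$ and leaving $\mathbf V$ unconstrained. For pairs of McMillan degree $n-p+r$ with rows of order at most $d$, the governing quantity is
$$\ell(d,r):=\frac{p(p-r)}{n+r}+\frac{(n-p+r)^2}{(n+r)\,d}.\tag{1.2}$$
Let $0\le r\le p-n/(d+1)$. We prove the following.

- Some row of $\mathbf W$ has at least $\ell(d,r)-1$ nonzero entries. For SRTR pairs, where $r=0$, this holds for the average row.
- If $p$ divides $n+r$, there is a stable pair with fewer than $\ell(d,r)+3$ nonzero entries in every row. It is obtained from linear equations and one pole assignment. Without divisibility, the main term grows by a factor of at most $1+1/\lfloor (n+r)/p\rfloor$.
- For generic ring-symmetric systems, an SRTR pair with circulant $\mathbf W$ has no zero entry in $\mathbf W$, although the construction above still applies.

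For example, when $n=2p$, every SRTR pair of a generic system needs about half of all possible links, however large its row orders are. Raising the McMillan degree by less than $p$ removes this obstruction.

To our knowledge, neither the trade-off (1.2) nor the result for rings has appeared before. Several ingredients are classical. Parameter counts give generic lower bounds in pole placement [11] and in matrix rigidity [12]. Our count must also cover repeated poles and Jordan blocks, which the efficient pairs exploit. The construction combines Krylov bases and observer forms [13] with the decoupling idea of unknown-input observers [14]. The Fourier decomposition of ring-symmetric systems is used as in [15].

### 1.4. Outline of the Paper

Section 2 collects standard facts, and Section 3 defines the representations and their costs. Section 4 states the results, Section 5 illustrates them and Section 6 concludes. Appendix A contains three auxiliary lemmas, and Appendix B contains the proofs of the main results.

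## 2. Preliminaries

### 2.1. Notation

TFMs are real-rational and written in boldface, with $\lambda$ standing for either $s$ or $z$. The stability domain $\mathbb S$ is the open left half-plane or the open unit disk, respectively. We write $i:j$ for $\{i,\dots,j\}$, $e_j$ for a canonical basis vector of the appropriate size, and $C_i$, $H_i$ for the $i$-th rows of $C$, $H$. We also put
$$C_0:=[I_p\ \ O],\qquad \mathcal O_v(C,A):=\begin{bmatrix}C^\top&(CA)^\top&\cdots&(CA^{v-1})^\top\end{bmatrix}^\top .$$

### 2.2. Realization Theory

We use the following facts.

**(R1)** The restriction of an observable realization to its controllable subspace is minimal. Any two minimal realizations of a TFM are similar [13].

**(R2)** Let $H$, $F$ be real, with $\mathcal O_d(H,F)$ of full column rank. For any real $a_1,\dots,a_d$, there is a real $K$ with $\prod_{s=1}^d(F+KH-a_sI)=O$. Indeed, all observability indices $d_j$ are at most $d$. In the observer form [13], output injection produces a direct sum of companion blocks with characteristic polynomials $\prod_{s\le d_j}(\lambda-a_s)$.

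**(R3)** Let $F$ have $b_{ts}$ Jordan blocks of size at least $s$ at its $t$-th distinct eigenvalue. The matrices commuting with $F$ form a space of dimension $\sum_{t,s}b_{ts}^2$ [16, Chapter VIII].

### 2.3. Genericity and Dimension

A property is *generic* in a real affine space if it holds outside the zero set of a nonzero polynomial. It then holds on an open set of full measure. Finitely many generic properties hold together generically. A polynomial which is nonzero at some complex point is also nonzero at some real point.

For constructible subsets of complex affine spaces, we use the standard results on images and fibers [17, Lectures 3 and 11]. The image of a constructible set $\mathcal Y$ under a polynomial map is constructible and has the same dimension as its Zariski closure. If all nonempty fibers have dimension at most $f$, the image has dimension at least $\dim\mathcal Y-f$. If they all have dimension at least $f$, it has dimension at most $\dim\mathcal Y-f$.

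## 3. Representations and Their Costs

### 3.1. Proper Pairs

Throughout, $\mathbf G(\lambda)=C(\lambda I_n-A)^{-1}B$, with $C\in\mathbb R^{p\times n}$ and $1\le p<n$.

**Assumption 3.1.** The realization $(A,B,C)$ is minimal.

Genericity always refers to $(C,A)$. The results hold for every $B$, with any number of columns, that satisfies Assumption 3.1.

**Definition 3.2.** A *proper pair* of $\mathbf G$ consists of proper TFMs $\mathbf W$, $\mathbf V$ with $\mathbf G=(\lambda I_p-\mathbf W)^{-1}\mathbf V$. If $[\mathbf W\ \ \mathbf V]$ has McMillan degree $k$, the *excess* of the pair is $r:=k-(n-p)$.

Take a minimal realization of the pair and form a matrix of size $N:=p+k=n+r$, as follows:
$$[\mathbf W\ \ \mathbf V]=[D\ \ B_1]+H(\lambda I_k-F)^{-1}[J\ \ B_2],\qquad M:=\begin{bmatrix}D&H\\ J&F\end{bmatrix}.\tag{3.1}$$
Taking a Schur complement gives
$$C_0(\lambda I-M)^{-1}C_0^\top=(\lambda I-\mathbf W)^{-1},\qquad C_0(\lambda I-M)^{-1}\begin{bmatrix}B_1\\B_2\end{bmatrix}=(\lambda I-\mathbf W)^{-1}\mathbf V.\tag{3.2}$$
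The pair $(C_0,M)$ is observable because $(H,F)$ is. By (R1), there is an $X\in\mathbb R^{N\times n}$ of full column rank with
$$MX=XA,\qquad C_0X=C.\tag{3.3}$$
In particular $r\ge0$, and the SRTR pairs of [1] are exactly the proper pairs of excess zero.

### 3.2. Links and States

**Definition 3.3.** The *order* $n_i$ of row $i$ is the McMillan degree of $e_i^\top[\mathbf W\ \ \mathbf V]$. Its *in-degree* $l_i$ is the number of entries of $e_i^\top\mathbf W$ that are not identically zero, including the diagonal entry.

In the *row implementation* of (1.1), node $i$ runs a minimal realization of row $i$, followed by $1/\lambda$. It has $n_i+1$ states and reads $l_i$ outputs. We call a pair *admissible* if it is stable and its row implementation is a stabilizable and detectable realization of $\mathbf G$. If $\mathbf G$ is a stabilizing controller, such an implementation preserves closed-loop stability.

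**Remark 3.4.** Every proper pair has $\mathbf V(\infty)=CB$. Thus, when $B$ is generic too, no entry of $\mathbf V$ can vanish. This is why we count only the entries of $\mathbf W$.

## 4. Main Results

### 4.1. Lower Bounds

The first result makes no assumption on stability or on the way in which the pair is obtained.

**Theorem 4.1.** *The following holds for generic $(C,A)$. Let a proper pair of $\mathbf G$ have excess $r$ and satisfy $\sum_i n_i\le pd$. Then:*

**a)** *If $r=0$, then $\displaystyle \frac1p\sum_{i=1}^p l_i\ \ge\ \frac{p^2}{n}+\frac{(n-p)^2}{nd}-\frac{n-p}{n}$;*

**b)** *If $r\le p$, then $\max_i l_i\ge \ell(d,r)-1$;*

**c)** *For any $r$, every row satisfies $(l_i+1)(n_i+1)\ge n$.*

*Proof.* See Appendix B.

**Remark 4.2.** Point a) can be read as a budget for the $p(n-p)$ entries of $K$. Each zero of $\mathbf W$ costs at least $n/p$ of them. Rows of low order force poles to be repeated or to be absent from some rows, which costs at least $(n-p)^2/d-(n-p)$ more. Point c) is elementary and reflects the classical order count for functional observers [18]. We include it as a benchmark.

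### 4.2. A Matching Construction

**Theorem 4.3.** *Fix a real $a_0\in\mathbb S$ and integers $d,g\ge1$, $r\ge0$ with*
$$g+r\le p,\qquad gd\ge n-p+r.$$
*Put $\nu:=\lfloor (n+r)/p\rfloor$. For generic $(C,A)$ and any real $a_1,\dots,a_d\in\mathbb S$, there is an admissible pair of excess at most $r$ such that:*

**a)** *$\prod_{s=1}^d(\lambda-a_s)\,[\mathbf W\ \ \mathbf V]$ is polynomial, so that $n_i\le d$ for all $i$;*

**b)** *$l_i\le g+\lceil (p-r-g)/\nu\rceil+1$ for all $i$.*

*Proof.* See Appendix B.

The construction is as follows. Put $N:=n+r$, $k:=N-p$ and $\mathcal F:=(p-g+1):p$. Cut the range $(r+1):(p-g)$ into $h:=\lceil (p-r-g)/\nu\rceil$ *chains*, each consisting of at most $\nu$ consecutive indices. Let $\mathcal T$ be the set of chain indices that are not last in their chain. Append $r$ uncontrollable modes to the system, by setting
$$\widehat A:=\operatorname{diag}(A,a_0I_r),\qquad \widehat C:=[C\ \ e_1\ \cdots\ e_r],\qquad \widehat B:=[B^\top\ \ O]^\top.$$

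**Definition 4.4.** An invertible real matrix $T=[t_1\ \cdots\ t_N]$ is an *adapted basis* if
$$\widehat CT=C_0,\qquad t_j=e_{n+j}\ \ (j\in1:r),\qquad t_{j+1}=\widehat At_j\ \ (j\in\mathcal T),\tag{4.1}$$
and $\mathcal O_d(H_{\mathcal F},F)$ has full column rank. Here $M:=T^{-1}\widehat AT$ is partitioned as in (3.1), and $H_{\mathcal F}$ consists of the rows of $H$ indexed by $\mathcal F$.

The equations (4.1) are linear in $T$. If one solution is an adapted basis, then a generic solution is one. They imply
$$Me_j=a_0e_j\ \ (j\in1:r),\qquad Me_j=e_{j+1}\ \ (j\in\mathcal T),\tag{4.2}$$
so each of the corresponding columns of $\mathbf W$ has at most one nonzero entry. An output injection from the nodes in $\mathcal F$ then places the poles without changing these columns.

### 4.3. The Optimal Trade-Off

A row implementation needs at least $n$ states, so we consider integers $d$ with $p(d+1)\ge n$. Let $l^\star(d,r)$ be the least value of $\max_i l_i$ over the admissible pairs with excess at most $r$ and $\max_i n_i\le d$. Put $r_d:=p-\lceil n/(d+1)\rceil$.

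**Corollary 4.5.** *Fix such a $d$ and an integer $r\ge0$, and let $\nu=\lfloor(n+r)/p\rfloor$. For generic $(C,A)$:*

**a)** *If $r\le r_d$ and $p$ divides $n+r$, then*
$$\ell(d,r)-1\ \le\ l^\star(d,r)\ <\ \ell(d,r)+3;$$

**b)** *If $r\le r_d$, then $\ell(d,r)-1\le l^\star(d,r)<(1+1/\nu)\,\ell(d,r)+3$;*

**c)** *If $r\ge r_d$, then $\frac{n}{d+1}-1\le l^\star(d,r)<\frac{n}{d+1}+2$.*

*For $r=0$, points a) and b) remain true when either or both maxima in the definition of $l^\star$ are replaced by averages.*

*Proof.* See Appendix B.

**Remark 4.6.** When $p$ divides $n$, the degree bound in the definition of an SRTR therefore costs
$$\ell(d,0)-\frac n{d+1}=\frac{\big(p(d+1)-n\big)^2}{n\,d(d+1)}$$
links per node, up to an absolute constant. By Theorem 4.1 b), in-degrees at most $l$ require $r\ge p-(l+1)(1+n/p)$, whatever the row orders are. Hence, for bounded $n/p$, a network of bounded in-degree needs an excess of at least $p-O(1)$. On the other hand, if $n\ge p(p-1)$, Theorem 4.3 with $g=1$ and $d=n-p$ gives stable SRTR pairs of in-degree at most three.

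**Remark 4.7.** Divisibility cannot be omitted from point a) of Corollary 4.5. For $n=3p/2$, every SRTR pair of a generic system has average in-degree at least $(3p-1)/4$, while $\ell(d,0)$ tends to $2p/3$ as $d$ grows. This is proved in Appendix B.

### 4.4. Ring-Symmetric Systems

Let $p\ge2$ and $n=\nu p$, with $\nu\ge2$ an integer. Call $(C,A)$ *ring-symmetric* if $C=C_0$ and $A$ consists of $\nu\times\nu$ circulant blocks of size $p$. These pairs form an affine space. As in Section 5 of [1], one may ask for identical nodes around the ring, which makes $\mathbf W$ circulant.

**Theorem 4.8.** *Fix an integer $d\ge\nu-1$. For a generic ring-symmetric $(C,A)$:*

**a)** *In every SRTR pair with circulant $\mathbf W$, all $p^2$ entries of $\mathbf W$ are nonzero;*

**b)** *There is an admissible SRTR pair with $n_i\le d$ and $l_i<\ell(d,0)+3$ for all $i$.*

*Proof.* See Appendix B.

For large $p$ and $d$, allowing the nodes to differ thus removes a fraction of about $1-1/\nu$ of the links, while identical nodes cannot dispense with any.

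## 5. Numerical Example

For a generic system with $p=60$ and $n=120$, the results give the following bounds, capped at $p$.

| Row order $d$ | 1 | 2 | 3 | 5 | 10 | 60 |
|---|---|---|---|---|---|---|
| Every SRTR pair: average in-degree at least | 59.5 | 44.5 | 39.5 | 35.5 | 32.5 | 30 |
| Constructed SRTR pair: every in-degree at most | 60 | 46 | 41 | 37 | 34 | 32 |
| Allowing excess $r_d$: every in-degree at most | 60 | 41 | 31 | 21 | 12 | 3 |

For the dimensions used in [1], namely $p=6$, $n=12$ and $d=1$, a generic system needs at least $33$ of the $36$ entries of $\mathbf W$. The controller in [1] uses $12$, so its preliminary structured design is essential. By Theorem 4.8, its implementation with identical nodes is exceptional even among ring-symmetric systems.

To illustrate the construction, take $p=3$, $n=6$, $C=C_0$ and
$$A=\begin{bmatrix}A_{11}&I\\A_{21}&O\end{bmatrix},\qquad A_{11}=I+2P,\qquad A_{21}=-I-P^2,$$
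where $P$ is the cyclic shift $Pe_j=e_{j+1}$. With $T=\begin{bmatrix}I&O\\-K&I\end{bmatrix}$, we get $H=I$, $F=K$, $D=A_{11}-K$ and $J=KD+A_{21}$. For the chain $\{1,2\}$, the equations (4.1) read
$$Ke_1=A_{11}e_1-e_2,\qquad Ke_2=-A_{21}e_1.$$
In discrete time, we use the third column of $K$ to place all poles at zero. This gives
$$K=\begin{bmatrix}1&1&-3\\1&0&-2\\0&1&-1\end{bmatrix},\qquad
\mathbf W(z)=\begin{bmatrix}0&-1-4z^{-1}-8z^{-2}&5+z^{-1}+4z^{-2}+4z^{-3}\\ 1&1-4z^{-1}-4z^{-2}&2+3z^{-2}+2z^{-3}\\ 0&1-4z^{-2}&2-z^{-1}+z^{-2}+2z^{-3}\end{bmatrix}.$$

## 6. Conclusions

For generic systems whose order is a multiple of the number of nodes, we have determined the trade-off between links and row orders in SRTR pairs to within three links per node. No refinement of the design conditions in [1] can go below the lower bound, and a linear construction comes within an additive constant of it. Further savings require either a specially designed controller or a higher McMillan degree. We have not determined the exact trade-off when $p$ does not divide $n+r$, nor a matching lower bound within the ring-symmetric class. We also make no claim about the numerical conditioning of the constructed pairs.

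## Appendix A. Auxiliary Results

For a matrix $M$ partitioned as in (3.1), let $\mathcal R_s$ be the row space of $\mathcal O_{s+1}(C_0,M)$.

**Lemma A.1.** *For all $i\in1:p$ and $s\ge0$,*
$$e_i^\top C_0M^{s+1}-[O\ \ H_iF^s]\in\mathcal R_s.$$
*In particular, if $\mathcal O_{\nu-1}(H,F)$ has full row rank, then so does $\mathcal O_\nu(C_0,M)$.*

*Proof.* For $s=0$, the difference is $[e_i^\top D\ \ O]\in\mathcal R_0$. For the inductive step, multiply on the right by $M$ and use $\mathcal R_sM\subseteq\mathcal R_{s+1}$, along with $[O\ \ v]M=[vJ\ \ O]+[O\ \ vF]$. Consequently, $\mathcal R_{\nu-1}$ contains the rows of $C_0$ and of $[O\ \ \mathcal O_{\nu-1}(H,F)]$, which proves the last claim. ∎

For a proper pair with minimal realization (3.1), and for $\mathcal I\subseteq1:p$, define
$$\mathcal Z_j:=\{i:\mathbf W_{ij}\equiv0\},\qquad \delta(\mathcal I):=|\mathcal I|+\dim\operatorname{span}\{H_iF^s: i\in\mathcal I,\ s\ge0\}.$$
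The entries of column $j$ indexed by $\mathcal Z_j$ vanish exactly when
$$D_{ij}=0\quad\text{and}\quad H_iF^sJe_j=0\qquad(i\in\mathcal Z_j,\ s\ge0).\tag{A.1}$$
For fixed $(H,F)$, this is a linear system of rank $\delta(\mathcal Z_j)$ in the $j$-th column of $M$.

**Lemma A.2.** *For generic $(C,A)$, every proper pair of excess $r\le p$ satisfies*
$$\sum_{j=1}^p\delta(\mathcal Z_j)+\frac{pk^2}{S}\le(p+1)(k+r),\qquad\text{where } k=n-p+r,\quad S:=\sum_i n_i.\tag{A.2}$$

*Proof.* We may assume that $A$ has distinct eigenvalues.

**I) Row orders and Jordan structure.** After a complex change of the last $k$ coordinates in (3.1) and (3.3), $F$ is in Jordan form. Let $\mu_1,\dots,\mu_\tau$ be its distinct eigenvalues, and let $b_{ts}$ be as in (R3). Let
$$\chi_i(\lambda)=\prod_t(\lambda-\mu_t)^{m_{it}}$$
be the monic polynomial of least degree with $H_i\chi_i(F)=O$. Since the realization (3.1) is controllable, $n_i=\deg\chi_i$. Put $c_{ts}:=|\{i:m_{it}\ge s\}|$. All sums below run over the $(t,s)$ with $b_{ts}>0$. Because $\chi_i$ divides the minimal polynomial of $F$,
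$$\sum b_{ts}=k,\qquad\sum c_{ts}=S,\qquad\sum_i\dim\ker\chi_i(F)=\sum b_{ts}c_{ts}.\tag{A.3}$$

We claim that $b_{ts}\le c_{ts}$. The space
$$\mathcal E:=\ker(F-\mu_tI)\cap\operatorname{im}(F-\mu_tI)^{s-1}$$
has dimension $b_{ts}$, and $H$ is injective on it by observability. Suppose that $m_{it}<s$, and write $\chi_i=\psi\cdot(\lambda-\mu_t)^{m_{it}}$. For $v=(F-\mu_tI)^{s-1}w\in\mathcal E$,
$$\psi(\mu_t)H_iv=H_i\chi_i(F)(F-\mu_tI)^{s-1-m_{it}}w=0.$$
Since $\psi(\mu_t)\neq0$, the row $H_i$ vanishes on $\mathcal E$. At most $c_{ts}$ rows of $H$ are therefore nonzero on $\mathcal E$, which proves the claim.

From $b_{ts}\le c_{ts}\le p$ and the Cauchy–Schwarz inequality, we get
$$\sum b_{ts}(c_{ts}-b_{ts})\le p\sum b_{ts}\Big(1-\frac{b_{ts}}{c_{ts}}\Big)\le pk-\frac{pk^2}{S}.\tag{A.4}$$

**II) The dimension count.** The *type* of a pair consists of $r$, the Jordan structure of $F$, the integers $m_{it}$, the sets $\mathcal Z_j$ and the numbers $\delta(\mathcal Z_j)$. There are finitely many types with $r\le p$, and they do not involve $B$. Fix a type that occurs. Let $\mathcal Y$ be the constructible set of complex tuples $(F,H,D,J,X,A)$ such that:

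- $F$ is a Jordan matrix with the given structure;
- $(H,F)$ is observable, with the given $m_{it}$ and $\delta(\mathcal Z_j)$;
- the equations (A.1) hold;
- $X$ has full column rank, $MX=XA$, and $A$ has distinct eigenvalues.

By (3.3), every $(C,A)$ under consideration which has a pair of this type lies in the image of the map $\pi$ that sends a tuple to $(C_0X,A)$.

We bound $\dim\mathcal Y$ by choosing the components in turn. The matrix $F$ has $\tau$ parameters. Given $F$, the matrix $H$ has at most $\sum b_{ts}c_{ts}$, by (A.3). Given both, the matrices $D$ and $J$ have $\sum_j\big(N-\delta(\mathcal Z_j)\big)$.

Given $M$, the subspace $\operatorname{im}X$ is a sum of $n$ lines, taken from $n$ different eigenspaces of $M$. These eigenspaces can be selected in finitely many ways, and their dimensions add up to at most $N$. Thus $\operatorname{im}X$ has at most $N-n=r$ parameters. The choice of the basis $X$ adds $n^2$, and $A$ is then determined.

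The invertible matrices $L$ that commute with $F$ act on $\mathcal Y$ by
$$(F,H,D,J,X,A)\mapsto\big(F,\,HL^{-1},\,D,\,LJ,\,\operatorname{diag}(I_p,L)X,\,A\big).$$
This action preserves $\pi$. It is free, since $HL^{-1}=H$ gives $HF^sL^{-1}=HF^s$ for all $s$, and so $L=I$. By (R3), every nonempty fiber of $\pi$ has dimension at least $\sum b_{ts}^2$. Using (A.4), $\tau\le k$ and $N=n+r$, we obtain
$$\begin{aligned}\dim\pi(\mathcal Y)&\le\tau+\sum b_{ts}(c_{ts}-b_{ts})+pN-\sum_j\delta(\mathcal Z_j)+r+n^2\\
&\le (n^2+np)+(p+1)(k+r)-\sum_j\delta(\mathcal Z_j)-\frac{pk^2}{S}.\end{aligned}$$
The pairs $(C,A)$ form a space of dimension $n^2+np$. If the type violates (A.2), then $\pi(\mathcal Y)$ lies in a proper algebraic subset of this space. Excluding these finitely many subsets proves the lemma. ∎

The last lemma uses the notation of Section 4.2.

**Lemma A.3.** *Let $\mathcal A$ be a real affine space of pairs $(C,A)$. Suppose that one member has an adapted basis $T_*$, and that $\mathcal O_\nu(\widehat C,\widehat A)$ has full row rank for this member. Then a generic member of $\mathcal A$ has an adapted basis.*

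*Proof.* The columns $t_j=e_{n+j}$, with $j\le r$, satisfy $\widehat Ct_j=e_j$ for every member. For a chain $j:(j+v-1)$, the equations (4.1) are equivalent to $t_{j+s}=\widehat A^st_j$ for $s<v$, together with
$$\mathcal O_v(\widehat C,\widehat A)\,t_j=\begin{bmatrix}e_j^\top&\cdots&e_{j+v-1}^\top\end{bmatrix}^\top.$$
Each remaining column need only satisfy $\widehat Ct_j=C_0e_j$.

Each of these systems has the form $R\xi=b$, where $R$ is polynomial on $\mathcal A$ and has full row rank at the given member. Let $\xi_*$ be the corresponding column of $T_*$, and choose
$$\xi:=\xi_*+R^\top(RR^\top)^{-1}(b-R\xi_*).$$
This defines a solution $T$ of (4.1) which is rational on $\mathcal A$, and which is regular and equal to $T_*$ at the given member. Both $\det T$ and a suitable $k\times k$ minor of $\mathcal O_d(H_{\mathcal F},F)$ are rational functions that are nonzero there. Hence they are generically defined and nonzero. ∎

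## Appendix B. Proofs of the Main Results

**Proof of Theorem 4.1.** Besides Lemma A.2, we require the following property.

**(G)** Whenever $s_1,\dots,s_p\ge0$ and $\sum_i s_i\le n$, the rows $C_iA^s$, with $i\in1:p$ and $0\le s<s_i$, are linearly independent.

For each choice of the $s_i$, a direct sum of shift matrices gives an example in which these rows are independent. Thus (G) is generic.

To prove a), let $r=0$. Then $X$ in (3.3) is invertible, so (G) also holds for $(C_0,M)$. Write $n=\nu p+\rho$, with $0\le\rho<p$. Given $\mathcal I\subseteq1:p$, choose $\mathcal I'\subseteq\mathcal I$ of size $\min(|\mathcal I|,\rho)$, and consider the vectors
$$[O\ \ H_iF^s]\quad(i\in\mathcal I,\ 0\le s\le\nu-2),\qquad [O\ \ H_iF^{\nu-1}]\quad(i\in\mathcal I').$$
Suppose that they satisfy a nontrivial linear relation, and let $s$ be the largest exponent in it. By Lemma A.1, the terms with smaller exponents lie in $\mathcal R_s$. By the same lemma, a nontrivial combination of the corresponding rows $e_i^\top C_0M^{s+1}$ then lies in $\mathcal R_s$, which contradicts (G). The vectors are therefore independent, and
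$$\delta(\mathcal I)\ge\nu|\mathcal I|+\min(|\mathcal I|,\rho)\ge\frac np|\mathcal I|.\tag{B.1}$$
Since $\sum_j|\mathcal Z_j|=p^2-\sum_il_i$ and $S\le pd$, Lemma A.2 gives
$$\frac np\Big(p^2-\sum_il_i\Big)+\frac{(n-p)^2}{d}\le(p+1)(n-p).$$
This rearranges to a).

To prove b), put $l:=\max_il_i$. Let $\mathcal K_i$ be the span of all $H_{i'}F^s$ with $i'\le i$ and $s\ge0$, where $\mathcal K_0=\{0\}$. Put $\kappa_i:=\dim\mathcal K_i-\dim\mathcal K_{i-1}$, so that $\sum_i\kappa_i=k$ by observability. For each $i$, choose $\kappa_i$ vectors $H_iF^s$ which are independent modulo $\mathcal K_{i-1}$. All the chosen vectors are independent, so $\delta(\mathcal I)\ge\sum_{i\in\mathcal I}(1+\kappa_i)$. Hence
$$\sum_j\delta(\mathcal Z_j)\ge\sum_i(1+\kappa_i)(p-l_i)\ge N(p-l).$$
With $N=p+k$, Lemma A.2 now yields
$$Nl\ge p(p-r)+\frac{k^2}{d}-(k+r).$$
Since $r\le p$, we have $k+r\le N$, and b) follows.

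To prove c), let $\chi_i$ be the monic least common denominator of row $i$ of $[\mathbf W\ \ \mathbf V]$, which has degree $n_i$. The row
$$w(\lambda):=\chi_i(\lambda)\,e_i^\top(\lambda I-\mathbf W(\lambda))=\sum_{s=0}^{n_i+1}w_s\lambda^s$$
is polynomial, with $w_{n_i+1}=e_i^\top$, and has at most $l_i+1$ nonzero entries. The product $w\mathbf G=\chi_ie_i^\top\mathbf V$ is polynomial too. Its strictly proper part, which is $\big(\sum_sw_sCA^s\big)(\lambda I-A)^{-1}B$, must vanish. By controllability, $\sum_sw_sCA^s=O$. This is a nontrivial relation within a family of the form in (G) that has at most $(l_i+1)(n_i+1)+1$ members. That number must exceed $n$. ∎

**Proof of Theorem 4.3.** We first find an adapted basis, then form the pair and check that it is admissible.

**I) Existence of an adapted basis.** Let $\mathcal M$ be the affine space of real $N\times N$ matrices that satisfy (4.2). The blocks $H$ and $F$ are unconstrained in $\mathcal M$. Consider three conditions on $M\in\mathcal M$:

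1. $\mathcal O_{\nu-1}(H,F)$ has full row rank, which is vacuous for $\nu=1$;
2. $\mathcal O_d(H_{\mathcal F},F)$ has full column rank;
3. $\det(a_0I-M')\ne0$, where $M'$ is $M$ without its first $r$ rows and columns.

Direct sums of shift matrices show that the first condition can be met, since $(\nu-1)p\le k$, and that the second can be met, since $gd\ge k$. For the third, let $M$ send the last basis vector of each chain to $\beta$ times the first one, and let $Me_j=\beta e_j$ for $j>p-g$. The characteristic polynomial of $M'$ is then a product of factors $\lambda^v-\beta$, none of which vanishes at $a_0$ for large $\beta$.

Each condition is therefore generic in $\mathcal M$, and some $M_*$ satisfies all three. By condition 3, the generalized eigenspace of $M_*$ at $a_0$ is $\operatorname{span}\{e_1,\dots,e_r\}$. Let the columns of $X_*$ be a real basis of its invariant complement, and put $T_*:=[X_*\ \ e_1\ \cdots\ e_r]^{-1}$. Then, for some real $(C_*,A_*)$,
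$$T_*M_*T_*^{-1}=\operatorname{diag}(A_*,a_0I_r),\qquad C_0T_*^{-1}=[C_*\ \ e_1\ \cdots\ e_r].$$
By (4.2) and condition 2, $T_*$ is an adapted basis for $(C_*,A_*)$. Condition 1 and Lemma A.1 give the rank hypothesis of Lemma A.3. Hence a generic $(C,A)$ has an adapted basis $T$.

**II) The pair.** Put $M=T^{-1}\widehat AT$. By (R2), there is a $K\in\mathbb R^{k\times p}$, zero outside the columns in $\mathcal F$, with $\prod_s(F+KH-a_sI)=O$. The matrix
$$T_K:=\begin{bmatrix}I_p&O\\K&I_k\end{bmatrix}$$
fixes $e_j$ for all $j\le p-g$ and satisfies $C_0T_K^{-1}=C_0$. Replace $M$ by $T_KMT_K^{-1}$. This preserves (4.2) and replaces $F$ by $F+KH$.

Define $(\mathbf W,\mathbf V)$ by (3.1), using the new $M$ and $[B_1^\top\ \ B_2^\top]^\top:=T_KT^{-1}\widehat B$. The identities (3.2) do not require minimality, and they give
$$(\lambda I-\mathbf W)^{-1}\mathbf V=\widehat C(\lambda I-\widehat A)^{-1}\widehat B=\mathbf G.$$
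The pair has McMillan degree at most $k$, and so its excess is at most $r$.

The polynomial $\prod_s(\lambda-a_s)$ annihilates $F$, so it is a common denominator of the pair. A proper row with a common denominator of degree $d$ has McMillan degree at most $d$. This proves a) and stability.

By (4.2), we have $\mathbf We_j=a_0e_j$ for $j\le r$ and $\mathbf We_j=e_{j+1}$ for $j\in\mathcal T$. Together, these columns contribute at most one nonzero entry to each row. There are $g+h$ other columns, which proves b).

**III) Admissibility.** Let $F_i$ be the state matrix of a minimal realization of row $i$, and let $\widetilde M$ be the state matrix of the row implementation. Schur complements give
$$\det(\lambda I-\widetilde M)=\det(\lambda I-\mathbf W)\prod_i\det(\lambda I-F_i),$$
$$\det(\lambda I-\mathbf W)\det(\lambda I-F)=(\lambda-a_0)^r\det(\lambda I-A).$$
The row implementation realizes $\mathbf G$. By the Kalman decomposition, $\det(\lambda I-\widetilde M)/\det(\lambda I-A)$ is a polynomial whose roots are its uncontrollable or unobservable modes. By the two identities, this polynomial divides $(\lambda-a_0)^r\prod_i\det(\lambda I-F_i)$. All these modes therefore lie in $\{a_0,\dots,a_d\}\subset\mathbb S$. ∎

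**Proof of Corollary 4.5.** Put $\gamma:=(n-p+r)/d$ and $N=n+r$. The inequality $r\le p-n/(d+1)$ is equivalent to $\gamma+r\le p$, and
$$\ell(d,r)=\gamma+\frac pN(p-r-\gamma).$$
Treat $r$ as a real variable in this range. Then $\ell\ge\gamma$, so
$$N\,\frac{\partial\ell}{\partial r}=2\gamma-p-\ell\le\gamma-p\le0.$$
Thus $\ell(d,\cdot)$ is nonincreasing there. Theorem 4.1 b) gives the lower bounds in a) and b) for all pairs of excess at most $r$.

For the upper bounds, apply Theorem 4.3 with $g=\lceil\gamma\rceil\le p-r$. It gives
$$l_i\le(g+1)\Big(1-\frac1\nu\Big)+\frac{p-r}{\nu}+1<\gamma+\frac{p-r-\gamma}{\nu}+3.\tag{B.2}$$
If $p$ divides $N$, the right-hand side equals $\ell(d,r)+3$, which proves a). In general $1/\nu\le(1+1/\nu)\,p/N$, which proves b).

For c), the lower bound is Theorem 4.1 c). The upper bound is Theorem 4.3 with excess $r_d$ and $g=p-r_d=\lceil n/(d+1)\rceil$, for which $gd\ge n-g=n-p+r_d$. The statement on averages follows from Theorem 4.1 a). ∎

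**Proof of Remark 4.7.** Let $n=3p/2$ and $r=0$, so that $k=p/2$. For generic $(C,A)$, any $n$ rows of $\mathcal O_2(C,A)$ are independent, because $CA$ is arbitrary when $C$ has full row rank. The nonzero vector $x:=X^{-1}e_j$ satisfies $Cx=e_j$ and $CAx=De_j$. It is annihilated by at least $p-1+|\mathcal Z_j|$ of these rows, so $|\mathcal Z_j|\le k$.

Now (B.1), with $\nu=1$ and $\rho=k$, gives $\delta(\mathcal Z_j)\ge2|\mathcal Z_j|$. By Lemma A.2, $\sum_j|\mathcal Z_j|\le p(p+1)/4$. The average in-degree is therefore at least $(3p-1)/4$. ∎

**Proof of Theorem 4.8.** Let $f_1,\dots,f_p$ be the orthonormal Fourier vectors of $\mathbb C^p$. A matrix $A$ with circulant blocks can be written as
$$A=\sum_t A_t\otimes f_tf_t^*,\qquad A_t\in\mathbb C^{\nu\times\nu}.$$
If the blocks are allowed to be complex, the $A_t$ are arbitrary. Hence the polynomial map that sends such an $A$ to the coefficients of $\phi_t:=\det(\lambda I-A_t)$, $t\in1:p$, is onto $\mathbb C^n$.

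To prove a), take an SRTR pair with $\mathbf W=\sum_tw_t(\lambda)f_tf_t^*$. By (3.2) and (3.3),
$$(\lambda I-\mathbf W)^{-1}=C(\lambda I-A)^{-1}Y,\qquad Y:=X^{-1}C_0^\top,\qquad CY=I_p.$$
Multiplying by $f_t^*$ on the left and by $f_t$ on the right gives
$$(\lambda-w_t)^{-1}=e_1^\top(\lambda I-A_t)^{-1}y_t,$$
for some $y_t$ with $e_1^\top y_t=1$. Thus $\lambda-w_t=\phi_t/q_t$, with $q_t$ monic of degree $\nu-1$.

Let $\mu_1,\dots,\mu_\tau$ be the distinct roots of $\prod_tq_t$, and write $q_t=\prod_u(\lambda-\mu_u)^{m_{tu}}$. Since $w_t$ is proper,
$$w_t=\alpha_t+\sum_{u=1}^\tau\sum_{s=1}^{m_{tu}}\frac{\beta_{tus}}{(\lambda-\mu_u)^s}.$$
For fixed exponents $m_{tu}$, the parameters $(\mu,\alpha,\beta)$ number $\tau+p+p(\nu-1)=\tau+n$. The coefficients of $\phi_t=q_t\cdot(\lambda-w_t)$ are polynomials in them.

Suppose that $\mathbf W_{ij}\equiv0$. Then $\sum_t\theta_tw_t\equiv0$, where every $\theta_t:=(f_tf_t^*)_{ij}$ is nonzero. Comparing partial fractions gives
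$$\sum_t\theta_t\alpha_t=0,\qquad\sum_{t:\,m_{tu}\ge1}\theta_t\beta_{tu1}=0\quad(u\in1:\tau).$$
These are $\tau+1$ nontrivial linear equations in disjoint groups of variables. The parameters thus lie in a linear space of dimension $n-1$. There are finitely many choices of $(i,j)$ and of the exponents, so $(\phi_1,\dots,\phi_p)$ lies in a fixed proper algebraic subset of $\mathbb C^n$. By the surjectivity noted above, a generic ring-symmetric $A$ avoids this subset.

To prove b), take $r=0$, $k=(\nu-1)p$ and $g=\lceil k/d\rceil\le p$. Let $P$ be the cyclic shift, and consider
$$M=\begin{bmatrix}P&H\\O&F\end{bmatrix},\qquad H=[I_p\ \ O],\qquad F=\sum_tF_t\otimes f_tf_t^*.$$
Every such $M$ has circulant blocks and satisfies (4.2). We show that a real $F$ can be chosen to satisfy conditions 1 and 2 from the proof of Theorem 4.3. Both are nonvanishing conditions on minors, so it suffices to find a complex $F$.

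Choose each $F_t$ with $(e_1^\top,F_t)$ observable, and with eigenvalues equal to the remainders modulo $d$ of
$$(t-1)(\nu-1)+1,\ \dots,\ t(\nu-1).$$
Observability of these pairs makes $\mathcal O_{\nu-1}(H,F)$ invertible, which is condition 1.

Since $d\ge\nu-1$, each $F_t$ has distinct eigenvalues. Each remainder occurs for at most $g$ values of $t$. Every eigenspace of $F$ therefore has a basis of at most $g$ vectors $v_t\otimes f_t$, with different indices $t$. The matrix $H$ maps these vectors to nonzero multiples of the $f_t$. Their restrictions to the $g$ consecutive coordinates in $\mathcal F$ are independent, by the Vandermonde determinant. Hence $(H_{\mathcal F},F)$ is observable. The minimal polynomial of $F$ has degree at most $d$, so $\mathcal O_d(H_{\mathcal F},F)$ has full column rank, which is condition 2.

For a real $F$ satisfying both conditions, the ring-symmetric pair $(C_0,M)$ has the adapted basis $T=I$. By Lemmas A.1 and A.3, a generic ring-symmetric pair has an adapted basis. Parts II and III of the proof of Theorem 4.3, together with (B.2), complete the proof. ∎
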